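# Newton-type algorithms for inverse optimization: a short proof for the weighted $\ell_\infty$-norm objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse optimization problem asks for the smallest change of a linear cost function that makes a prescribed solution optimal. Bérczi, Mendoza-Cadena and Varga studied the case where the change is bounded coordinatewise and measured in a weighted $\ell_\infty$-norm. They showed that a Newton-type algorithm solves it with $O(n\cdot\|w\|_{-1})$ calls to an optimization oracle. Here $n$ is the size of the ground set, and $\|w\|_{-1}$ is the sum of the reciprocal weights, scaled to be integers.

We derive this theorem from one inequality and the pigeonhole principle, and the proof gives the better bound $O(\|w\|_{-1})$. One further counting argument gives $O(n\log n)$ calls for arbitrary positive weights. The same inequality yields a min-max formula in the presence of bounds, and covers multiple cost functions and the weighted bottleneck Hamming distance.

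## 1 Introduction

In inverse optimization, the solution is known in advance and the costs must be adjusted to make it optimal. The subject began with the work of Burton and Toint [3] on shortest paths, and Heuberger [9] surveys its development. A basic question is whether an algorithm for the underlying problem, used as a black box, suffices to solve the inverse problem.

Bérczi, Mendoza-Cadena and Varga [2] gave such a reduction for the weighted $\ell_\infty$-norm. They allow an arbitrary family of solutions, and arbitrary lower and upper bounds on the change of each cost. Most of their analysis is spent on these bounds. The aim of this note is to show that the bounds need no separate treatment.

**Previous work.** Ahuja and Orlin [1] approached inverse problems under the $\ell_1$- and $\ell_\infty$-norms through linear programming. Zhang and Liu [13] applied Newton's method to a general $\ell_\infty$-model without bounds. Wang, Yang and Zhang [12] allowed bounds in a related model, in which a given set must become dominant. Their Newton-type algorithm is strongly polynomial whenever its subproblem is solvable in strongly polynomial time.

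The result we reprove is [2, Theorem 12]. Its proof there rests on six lemmas. Two establish the form and the monotonicity of optimal deviation vectors, one characterizes feasibility, and three measure progress. Progress is counted afresh whenever a coordinate reaches its bound, which accounts for the factor $n$.

Newton's method for maximizing a ratio is also known as Dinkelbach's method [5]. Radzik proved it strongly polynomial for ratios of linear functions over subsets of $\{0,1\}^m$; see [10]. Wang, Yang and Zhang [12] lowered the iteration bound to $O(m^2\log m)$. Dadush, Koh, Natura and Végh [4] obtained $O(m\log m)$ for a variant with look-ahead steps. The analyses in [10] and [4] find a geometrically decreasing quantity and then apply a lemma of Goemans on geometrically decreasing signed sums.

For the bottleneck Hamming distance, searching over thresholds is an established technique; see [6, 11].

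**Problem definitions.** We use the setting of [2]. The input consists of:

- a ground set $S$ of size $n$, a family $\mathcal F\subseteq 2^S$, and a member $F^*\in\mathcal F$;
- costs $c\in\mathbb R^S$ and positive weights $w\in\mathbb R^S$;
- bounds $\ell\colon S\to\mathbb R\cup\{-\infty\}$ and $u\colon S\to\mathbb R\cup\{+\infty\}$ with $\ell\le u$.

An oracle $\mathcal O$ returns a minimum-cost member of $\mathcal F$ for any real cost vector. We write $[k]=\{1,\dots,k\}$, $c(X)=\sum_{s\in X}c(s)$, $\frac1w(X)=\sum_{s\in X}1/w(s)$ and $\|w\|_{-1}=\frac1w(S)$. The symmetric difference is denoted by $\triangle$.

A *deviation vector* $p\in\mathbb R^S$ is *feasible* if $\ell\le p\le u$ and $F^*$ has minimum $(c-p)$-cost in $\mathcal F$. It is *optimal* if, subject to this, it minimizes the objective. The two objectives are
$$\|p\|_{\infty,w}=\max_{s\in S}w(s)|p(s)|\qquad\text{and}\qquad \mathrm H_{\infty,w}(p)=\max\{w(s)\mid p(s)\neq0\},$$
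where $\mathrm H_{\infty,w}(0)=0$. With *multiple cost functions* $c^1,\dots,c^k$, a single $p$ must be feasible for all of them.

In [2], the weights are scaled so that $1/w$ is integral, and then $\|w\|_{-1}\ge n$. We assume this only in bounds that involve $\|w\|_{-1}$ and when discussing the algorithm of [2].

**Our results.** The proof of the theorem of [2] consists of Lemma 1 and Theorem 2 below, and uses no outside result. It shows that $\|w\|_{-1}+1$ oracle calls suffice. It also covers the algorithm of [2] itself, with a misprinted sign corrected, and bounds its number of calls by $\|w\|_{-1}+n+1$.

The idea is as follows. The amount by which an element can help $F^*$ against a competitor $F$ is limited both by the norm and by the bound of that element. Choosing one of the two limits for each element gives a linear inequality for the norm. This inequality is valid whichever coordinates have actually reached their bounds. The inverse problem thus becomes a linear program in one variable, and the oracle finds its most violated constraint. No phases, monotonicity lemma or separate feasibility test are needed.

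The candidate vectors $p_d$, the starting value and the Newton step are those of [2]. Counting Newton steps by their slopes is standard; see [10] and [8, Section 7]. What we add is the reformulation that lets a single such count cover the whole run.

We also prove a bound of $O(n\log n)$ calls for arbitrary weights (Theorem 4), where [2] gives a pseudo-polynomial bound. The reason is that the differences of consecutive Newton lines have distinct subset sums. We have not seen this observation in the literature. The count that follows it is classical, and appears for instance in the study of coin weighing [7].

Section 2 treats the $\ell_\infty$-norm. Section 3 deduces the oracle bound of [2] for the bottleneck Hamming distance.

## 2 Weighted $\ell_\infty$-norm objective

Section 2.1 proves the basic inequality, and Section 2.2 completes the proof of the main theorem. Sections 2.3–2.5 contain the strongly polynomial bound, the extension to several cost functions, and the min-max formula. Throughout, $\|p\|$ stands for $\|p\|_{\infty,w}$.

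### 2.1 Optimal deviation vectors

Put $\sigma(s)=1$ and $b(s)=u(s)$ for $s\in F^*$. Put $\sigma(s)=-1$ and $b(s)=-\ell(s)$ for $s\notin F^*$. The *gap* of $F\in\mathcal F$ under $p$ is
$$g(F,p)=(c-p)(F^*)-(c-p)(F)=\sum_{s\in F^*\triangle F}\sigma(s)\big(c(s)-p(s)\big).$$

A *split* of $F$ is a partition $(X,Y)$ of $F^*\triangle F$ into two possibly empty sets such that $b$ is finite on $Y$. Its *line* is the non-increasing affine function
$$f_{X,Y}(d)=\sum_{s\in X}\Big(\sigma(s)c(s)-\frac{d}{w(s)}\Big)+\sum_{s\in Y}\big(\sigma(s)c(s)-b(s)\big).\tag{1}$$
The slope of this line is $-\frac1w(X)$. By a line we always mean the line of a split of some member of $\mathcal F$.

A vector $p$ satisfies $\ell\le p\le u$ and $\|p\|\le d$ exactly when each $p(s)$ lies in $[\ell(s),u(s)]\cap[-d/w(s),d/w(s)]$. These intervals are all non-empty exactly when $d$ is at least
$$d_{\min}=\max\Big\{0,\ \max_{s\in S}w(s)\ell(s),\ \max_{s\in S}\big(-w(s)u(s)\big)\Big\}.$$
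For $d\ge d_{\min}$, let $p_d$ take the right endpoint of the interval on $F^*$ and the left endpoint elsewhere. Let $S_d$ be the set of elements not yet stopped by their bound. That is,
$$\sigma(s)p_d(s)=\min\{d/w(s),\,b(s)\},\qquad S_d=\{s\in S\mid d/w(s)<b(s)\}.$$
By construction, $\ell\le p_d\le u$ and $\|p_d\|\le d$.

**Lemma 1.**

(i) *If $p$ is a feasible deviation vector, then $f(\|p\|)\le0$ for every line $f$.*

(ii) *Let $d\ge d_{\min}$ and let $F$ be a minimum $(c-p_d)$-cost member of $\mathcal F$. Put $X=(F^*\triangle F)\cap S_d$ and $Y=(F^*\triangle F)\setminus S_d$. Then $f_{X,Y}(d)=g(F,p_d)$, and no line has a larger value at $d$.*

*Proof.* Suppose that $\ell\le p\le u$ and $\|p\|\le d$. Then $\sigma(s)p(s)$ is at most $d/w(s)$ and at most $b(s)$. Comparing term by term gives
$$f_{X',Y'}(d)\le g(F',p)\qquad\text{for every split $(X',Y')$ of every $F'\in\mathcal F$.}\tag{2}$$
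All gaps under a feasible vector are non-positive, so (i) follows by taking $d=\|p\|$.

In (ii), $\sigma(s)p_d(s)$ equals $d/w(s)$ on $X$ and $b(s)$ on $Y$. Hence $(X,Y)$ is a split and $f_{X,Y}(d)=g(F,p_d)$. By (2) and the choice of $F$, every split $(X',Y')$ of any $F'$ satisfies $f_{X',Y'}(d)\le g(F',p_d)\le g(F,p_d)$. ∎

### 2.2 Algorithm

The algorithm repeatedly moves to the root of the highest line.

> **Algorithm 1.** Set $d\leftarrow d_{\min}$ and repeat the following.
>
> 1. Call $\mathcal O$ to find a minimum $(c-p_d)$-cost member $F$ of $\mathcal F$. Let $f=f_{X,Y}$ be as in Lemma 1(ii).
> 2. If $f(d)\le0$, return $p_d$.
> 3. If $X=\emptyset$, return `Infeasible`.
> 4. Increase $d$ to the root $d+f(d)/\frac1w(X)$ of $f$.

We call this update a *full step*. To cover the algorithm of [2] as well, we allow it to be replaced by a *short step*. This is an increase of $d$ to a value $d'$ below the root for which $S_{d'}\subsetneq S_d$.

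**Theorem 2.** *Algorithm 1 returns an optimal deviation vector if the problem is feasible, and `Infeasible` otherwise. If $1/w$ is integral, it calls $\mathcal O$ at most $\|w\|_{-1}+1$ times. If short steps are allowed, the same holds with at most $n$ additional calls.*

*Proof. Time complexity.* No two full steps use parallel lines. Indeed, suppose that $f$ is used in a full step. It is a highest line at that moment, so every line $f'$ parallel to it satisfies $f'\le f$ everywhere. At every later value of $d$ we have $f'(d)\le f(d)\le0$, so $f'$ never causes another step.

The number of full steps is therefore at most the number of positive values of $\frac1w(X)$. This number is finite, and it is at most $\|w\|_{-1}$ when $1/w$ is integral. There are at most $n$ short steps, because $S_d$ only shrinks as $d$ grows. Every oracle call except the last is followed by a step.

*Correctness.* Throughout the run, every feasible $p$ satisfies $\|p\|\ge d$. This holds at the start by the definition of $d_{\min}$. Each step preserves it, since $\|p\|$ is at least the root of $f$ by Lemma 1(i).

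If $p_d$ is returned, then a cheapest member $F$ has $g(F,p_d)=f(d)\le0$. So $p_d$ is feasible, and it is optimal because $\|p_d\|\le d$. If `Infeasible` is returned, then $f$ is a positive constant, and no feasible vector exists by Lemma 1(i). ∎

To obtain [2, Theorem 12], it remains to recognize Algorithm 2 of that paper as a special case. In our notation, it has the same starting value, oracle queries and stopping rules, and it increases $d$ by
$$\min\Big\{\frac{f(d)}{\frac1w(X)},\ \min_{s\in S_d}\Big(b(s)-\frac d{w(s)}\Big)\Big\}.$$
If the first term attains the minimum, the step is full. Otherwise, for some $s\in S_d$, the new value is
$$d+\frac{w(s)b(s)-d}{w(s)}\ge w(s)b(s),$$
because integrality of $1/w$ gives $w(s)\le1$. Thus $s$ leaves $S_d$, and the step is short.

*Remark.* In the loop of [2, Algorithm 2], we read $-d_i$ for $d_i$ in the two expressions that contain $\ell(s)$. The printed sign is a misprint. With it, the loop never ends on the instance $S=\{s\}$, $\mathcal F=\{\emptyset,S\}$, $F^*=\emptyset$, $c(s)=-2$, $\ell(s)=-1$, $u(s)=0$, $w(s)=1$.

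### 2.3 Strongly polynomial bound

The theorem of [2] is now proved. We next remove the dependence on the weights, using a general lemma about Newton's method.

**Lemma 3.** *Let $a_1,\dots,a_m$ be affine functions on $\mathbb R$, let $x_1,\dots,x_t\in\{0,1\}^m$, and suppose that each $f_i=\sum_{e\in[m]}x_i(e)\,a_e$ is non-increasing. Let $d_1<\dots<d_t$ satisfy $f_i(d_i)>0$ for all $i\in[t]$, and*
$$f_{i+1}(d_i)\le f_i(d_i),\qquad f_i(d_{i+1})\le0\qquad\text{for all }i\in[t-1].$$
*Then $2^{t-1}\le t^m$, and hence $t=O(m\log m)$.*

*Proof.* Put $z_i=f_i-f_{i+1}$ for $i\in[t-1]$. Then
$$z_i(d_i)\ge0\qquad\text{and}\qquad z_i(d_{i+1})\le-f_{i+1}(d_{i+1})<0.$$
So the affine function $z_i$ is decreasing, and it is non-negative on $(-\infty,d_i]$. In particular, $z_j(d_{i+1})\ge0$ whenever $j>i$. Since $f_t(d_{i+1})\ge f_t(d_t)>0$, telescoping gives
$$\sum_{j=i+1}^{t-1}|z_j(d_{i+1})|=f_{i+1}(d_{i+1})-f_t(d_{i+1})<f_{i+1}(d_{i+1})\le|z_i(d_{i+1})|.\tag{3}$$

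Take two different subsets of $[t-1]$, and let $i$ be the first index on which they differ. By (3), the corresponding sums of the functions $z_j$ take different values at $d_{i+1}$. As $f_j$ depends linearly on $x_j$, the $2^{t-1}$ vectors
$$\sum_{j\in J}(x_j-x_{j+1}),\qquad J\subseteq[t-1],$$
are therefore distinct. Each coordinate is a subset sum of $t-1$ fixed numbers from $\{-1,0,1\}$, so it takes at most $t$ values. Hence $2^{t-1}\le t^m$. ∎

**Theorem 4.** *For arbitrary positive weights, Algorithm 1 calls $\mathcal O$ only $O(n\log n)$ times, with or without short steps.*

*Proof.* Let the full steps start at $d_1<\dots<d_t$ and use the lines $f_1,\dots,f_t$. The line $f_i$ is positive and highest at $d_i$, and its root is at most $d_{i+1}$ when $i<t$. By (1), every line is a subset sum of a fixed list of at most $2n$ affine functions. Lemma 3 gives $t=O(n\log n)$, and there are at most $n$ short steps. ∎

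Each iteration needs $O(n)$ arithmetic operations besides the oracle call. With full steps only, every value of $d$ is either $d_{\min}$ or the root of a line (1), so it has polynomial encoding length on rational input. Algorithm 1 is therefore strongly polynomial whenever $\mathcal O$ is.

### 2.4 Multiple cost functions

The vector $p_d$ does not depend on the costs, so several cost functions can be handled one at a time. This gives a sharper form of [2, Corollary 13].

**Corollary 5.** *The problem with $k$ cost functions can be solved with $O(kn\log n)$ oracle calls. If $1/w$ is integral, the number of calls is also at most $k(\|w\|_{-1}+1)$.*

*Proof.* Run Algorithm 1 for each cost function. If some run returns `Infeasible`, the problem is infeasible. Otherwise let $d$ be the largest of the final values. By the proof of Theorem 2, every vector feasible for all cost functions has norm at least $d$.

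When a run stops, all of its lines are non-positive. Lines are non-increasing, so they remain non-positive at $d$. By Lemma 1(ii), $p_d$ is feasible for every cost function, and hence optimal. ∎

### 2.5 Min-max theorem

Solving the inequalities of Lemma 1(i) for $\|p\|$ gives the optimum in closed form. In the statement below, sums of values of $b$ may equal $+\infty$.

**Theorem 6.** *The problem with cost functions $c^1,\dots,c^k$ is feasible if and only if*
$$c^j(F^*)-c^j(F)\le b(F^*\triangle F)\qquad\text{for all }j\in[k]\text{ and }F\in\mathcal F.\tag{4}$$
*In that case, the minimum norm of a feasible deviation vector is the largest of $d_{\min}$ and the numbers*
$$\frac{c^j(F^*)-c^j(F)-b\big((F^*\triangle F)\setminus X\big)}{\frac1w(X)},\qquad j\in[k],\quad F\in\mathcal F,\quad\emptyset\ne X\subseteq F^*\triangle F.$$

*Proof.* Let $d^*$ be this maximum. Condition (4) says that all constant lines are non-positive. The finite fractions above are the roots of the remaining lines. By Lemma 1(i), the existence of a feasible $p$ implies (4) and $\|p\|\ge d^*$.

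Conversely, if (4) holds, then all lines are non-positive at $d^*$. By Lemma 1(ii), $p_{d^*}$ is feasible, and its norm is at most $d^*$. ∎

Without bounds we have $d_{\min}=0$ and $b\equiv+\infty$, so only $X=F^*\triangle F$ contributes. This special case is [2, Theorem 14].

## 3 Weighted bottleneck Hamming distance objective

For this objective, [2, Theorem 4 and Corollary 5] use $O(n)$ oracle calls per cost function. Lemma 1 supplies a feasibility test with one call per cost function, and the usual threshold search does the rest.

**Theorem 7.** *Under the objective $\mathrm H_{\infty,w}$, the problem with $k$ cost functions can be solved with $O(k\log n)$ oracle calls.*

*Proof.* Feasibility does not depend on the weights, so we test it using the lines and vectors of Section 2.1 for unit weights. Let $M$ be the sum of the absolute values of all costs and all finite bounds. Then $M\ge d_{\min}$, and every line with $X\ne\emptyset$ satisfies $f_{X,Y}(M)\le M-M|X|\le0$.

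If the instance is feasible, the constant lines are also non-positive by Lemma 1(i), so $p_M$ is feasible by Lemma 1(ii). Thus an instance is feasible exactly when $p_M$ is, and $k$ oracle calls decide this.

The objective takes its values in $\{0\}\cup\{w(s)\mid s\in S\}$. For such a value $\delta$, we have $\mathrm H_{\infty,w}(p)\le\delta$ exactly when $p$ vanishes on all elements of weight greater than $\delta$. If one of these elements has $0\notin[\ell(s),u(s)]$, reject $\delta$. Otherwise reset their bounds to $\ell(s)=u(s)=0$ and apply the test.

Acceptance is monotone in $\delta$. Binary search therefore finds the smallest accepted value, together with an optimal vector, in $O(\log n)$ tests. If no value is accepted, the problem is infeasible. ∎

## 4 Conclusions

Once the choice between the norm and the bound is made part of the constraint, the bounded inverse problem under the weighted $\ell_\infty$-norm is a linear program in one variable. The correctness of the Newton-type algorithm, the feasibility criterion and the min-max formula all follow from inequality (2).

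Lemma 3 also applies outside inverse optimization. Consider maximizing $\alpha^\top x/\beta^\top x$ over a set $D\subseteq\{0,1\}^m$ on which $\beta^\top x>0$, starting from a lower bound on the optimum. The lines $\alpha^\top x_i-d\,\beta^\top x_i$ used in the steps of the ordinary Newton–Dinkelbach method satisfy the hypotheses of the lemma. That method therefore stops after $O(m\log m)$ iterations. This improves the $O(m^2\log m)$ bound of [12], and matches the bound of [4] without look-ahead steps. We do not know whether the logarithmic factor is necessary.
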